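# Counting Occurrences of Episodes from a Basis of Serial Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel-free episode occurs in an event sequence whenever all of its serial episodes do. In this paper, we ask whether it occurs *in many ways* whenever they do. The *density* of an episode is the probability that independently chosen events of the right types form an occurrence. We show that the density of a parallel-free episode $D$ is at least the product of the densities of $\beta(D)$ of its maximal serial episodes. Here $\beta(D)$ is a cyclomatic number, at most quadratic in the size of $D$, although $D$ may have exponentially many serial episodes. Hence, if every serial episode in $D$ has density at least $\tau$, then $D$ has density at least $\tau^{\beta(D)}$. Next, we design an algorithm that certifies this bound in one scan, given the number of events of each type. Finally, for episodes with distinct labels and no isolated vertex, we show that the exponent is optimal for elliptic and bipartite episodes, among others. For all such episodes, we determine the optimal exponent over parallel-free hosts up to an absolute constant factor.

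## 1 Introduction

An *episode*, in the sense of Mannila *et al.* [11], is a partially ordered pattern of event types. Totally ordered patterns, called *serial episodes*, are the easiest to handle, so it is useful to know how much they reveal about general ones. Katoh and Hirata [8] have shown that an *elliptic episode* occurs whenever all of its serial episodes occur. In [9], they have shown that this property characterizes the *parallel-free* episodes, in which any two vertices with the same label are comparable.

Note that these theorems produce just one occurrence. The greedy choice of the earliest possible events gives no information on how many others there are. The number of occurrences is easy to compute for a serial episode by dynamic programming. For general episodes, it is as hard as counting linear extensions, which is #P-complete [1]. This leads to the following question.

*If every serial episode in $D$ has density at least $\tau$, how small can the density of $D$ be?*

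For an elliptic episode, a lower bound follows from the inequality of Harris [7], since every branch prefers an early source and a late sink. In general, a vertex is pushed later by its predecessors and earlier by its successors, and the occurrences of two maximal serial episodes can even exclude each other (Example 1).

The closest quantitative result that we know of is due to Fekete and Kun [5]. Their removal lemma for posets rests on the fact that the homomorphism density of a poset of height $h$ and width $w$ is at least the $w^2$-th power of that of an $h$-element chain. There, all vertices are drawn from one distribution. For episodes, the distribution depends on the label, and we will see that no exponent depending only on the width is possible. The correlation inequalities of Graham *et al.* [6] and Shepp [13] concern uniformly random linear extensions (see [2]). Optimal exponents between densities of graphs are studied in [10, 14].

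In this paper, we first show that, for every parallel-free episode $D$ and parallel-free host $W$, there are linearly independent maximal serial episodes $S_1,\dots,S_{\beta(D)}$ in $D$ such that
$$\mathit{dens}(D,W)\ \ge\ \prod_{i=1}^{\beta(D)}\mathit{dens}(S_i,W).$$
The number $\beta(D)$ is the size of a set of *basis paths* in the sense of McCabe [12]. The inequality contains the constructibility of parallel-free episodes [8, 9], which is the statement that the left side is positive when all serial densities are. It also holds for arbitrary independent real random variables indexed by a finite poset.

Next, we turn the proof into the algorithm DenseEpi, which keeps one number for each vertex of $D$.

Finally, we study the least exponent $\rho(D)$ for which the bound $\tau^{\rho(D)}$ always holds. For episodes with distinct labels and no isolated vertex, we show that $\rho(D)=\beta(D)$ in two classes, which contain the elliptic and the bipartite episodes, even if the hosts are restricted to event sequences. For all such episodes, and all parallel-free hosts, we determine $\rho(D)$ up to an absolute constant factor.

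## 2 Episodes, Densities and Networks

Following [8], an *episode* is a finite acyclic transitive digraph labeled by event types (an *ATL-digraph*). We denote the label of $v$ by $l(v)$, and write $u<v$ if $(u,v)$ is an arc. An ATL-digraph is *parallel-free* if any two vertices with the same label are comparable, and *injective* if all labels are distinct. An *embedding* is an injection preserving labels and arcs.

An *event sequence* is a finite set of pairs $(a,t)$ of an event type and a time, where $(a,t)<(a',t')$ iff $t<t'$. It is a parallel-free ATL-digraph. Only the order of the times matters.

An arc $(u,v)$ is a *cover arc* if no $w$ satisfies $u<w<v$. Then $u$ is a *predecessor* of $v$, and $v$ is a *successor* of $u$. A *join* is a vertex with at least two predecessors, and a *fork* is one with at least two successors. A *serial episode in $D$* is a chain of $D$. The maximal ones are the paths of cover arcs from a minimal to a maximal vertex. We distinguish different chains even if they have the same label sequence.

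Throughout, $D$ is a parallel-free episode. A *host* for $D$ is a parallel-free ATL-digraph $W$ containing every label of $D$, for example a window of an event sequence. We denote by $n_a$ the number of vertices of $W$ with label $a$.

**Definition 1.** The *density* of $D$ in $W$ is
$$\mathit{dens}(D,W)=\frac{\text{the number of embeddings of } D \text{ into } W}{\prod_{v\in V(D)} n_{l(v)}}.$$
We denote by $\tau(D,W)$ the least density of a maximal serial episode in $D$. Also we set
$$\beta(D)=\#\{\text{cover arcs}\}-|D|+\#\{\text{minimal vertices}\}+\#\{\text{maximal vertices}\}.$$

A map that preserves labels and cover arcs preserves all arcs, and it is injective because $D$ is parallel-free. Hence $\mathit{dens}(D,W)$ is the probability that a uniformly random label-preserving map preserves every cover arc. In particular, $\mathit{dens}(D,W)\le\tau(D,W)$.

Our induction needs objects more general than episodes.

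**Definition 2.** A *network* $\Gamma$ is a finite acyclic digraph, possibly with multiple arcs, with vertices $\hat0\ne\hat1$ such that every vertex lies on a path from $\hat0$ to $\hat1$. Such a path is a *route*, and the vertices other than $\hat0,\hat1$ are *inner*. Every arc $e=(u,v)$ carries a Borel function $K_e:[0,1]^2\to[0,1]$ that is nonincreasing in its first argument and nondecreasing in its second. It does not depend on the first if $u=\hat0$, nor on the second if $v=\hat1$.

Let the variables $x_v$ be independent and uniform on $[0,1]$. The *value* of a set $B$ of arcs is
$$\mathit{val}(B)=\mathbb E\prod_{e=(u,v)\in B}K_e(x_u,x_v),$$
and $\mathit{val}(\Gamma)$ is the value of the set of all arcs. Let $\beta(\Gamma)$ be the number of arcs minus the number of inner vertices. Routes are *independent* if their arc incidence vectors are linearly independent over $\mathbb R$.

We associate a network $\Gamma(D,W)$ with $D$ and $W$. Its arcs are the cover arcs of $D$, an arc $(\hat0,v)$ for every minimal $v$, and an arc $(v,\hat1)$ for every maximal $v$. The added arcs carry the function $1$.

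The vertices of $W$ with label $a$ form a chain. We identify them, in order, with the *cells* $[0,1/n_a],(1/n_a,2/n_a],\dots,(1-1/n_a,1]$. For a cover arc $(u,v)$, let $K_{uv}(x,y)=1$ if $W$ has an arc from the $l(u)$-cell containing $x$ to the $l(v)$-cell containing $y$, and $K_{uv}(x,y)=0$ otherwise. This function is monotone as required, because $W$ is transitive.

The value of $\Gamma(D,W)$ is $\mathit{dens}(D,W)$, and $\beta(\Gamma(D,W))=\beta(D)$. Its routes correspond to the maximal serial episodes in $D$, and their values are the corresponding densities.

**Lemma 1 (Harris [7]).** *Let $f_1,\dots,f_k$ be bounded nonnegative measurable functions of finitely many independent real random variables. Suppose that, in each variable, they are either all nondecreasing or all nonincreasing. Then $\mathbb E\prod_i f_i\ge\prod_i\mathbb E f_i$.*

## 3 Bounding Densities by Serial Episodes

In this section, we prove the main inequality. First we observe that the serial episodes in it must depend on the host.

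*Example 1.* Let $D$ have the cover arcs $(a,c),(b,c),(c,d),(c,e)$, so that $\beta(D)=3$. In the event sequence $bcdace$, the serial episodes $ace$, $bcd$, $bce$ and $acd$ have densities $1/2$, $1/2$, $1$ and $0$. The first two need different events of type $c$, and $D$ has density $0$. By symmetry, no fixed choice of three serial episodes works for all hosts.

The following lemma replaces the greedy choice of the earliest event by the choice of the earliest *unit of mass*. Integrals without a specified measure are Lebesgue integrals over $[0,1]$.

**Lemma 2.** *Let $F_1,\dots,F_p:[0,1]\to[0,1]$ be nondecreasing, $F=\prod_iF_i$ and $\Theta\ge0$. If $\Theta>0$, define a measure $\nu$ on $[0,1]$ by*
$$\nu([0,y])=\min\Big\{1,\ \frac1\Theta\int_0^yF\Big\}.$$
*If $\Theta=0$, let $\nu$ be the unit mass at $0$. Then the following statements hold.*

1. *The total mass of $\nu$ is at most $1$, and $\Theta\,d\nu\le F\,dx$.*
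2. *Let $G:[0,1]\to[0,1]$ be nonincreasing, $a_i=\int F_iG$ and $a_k=\min_ia_i$. If $\prod_{i\ne k}a_i\ge\Theta$, then $\int G\,d\nu\ge a_k$.*

*Proof.* Statement 1 is immediate. Statement 2 is clear if $a_k=0$. If $\Theta=0$, then $\int G\,d\nu=G(0)\ge a_k$. So suppose that $a_k>0$ and $\Theta>0$.

For every bounded $H\ge0$ with $h=\int H>0$, Lemma 1 for the probability measure $H\,dx/h$ gives
$$\int FH\ \ge\ h\prod_{i=1}^p\frac{\int F_iH}{h}.\tag{1}$$

First suppose that $\int F\le\Theta$. Then $d\nu=F\,dx/\Theta$. By (1) with $H=G$, and since $\int G\le1$, we have $\int FG\ge\prod_ia_i\ge\Theta a_k$, as required.

Next suppose that $\int F>\Theta$, and choose $m$ with $\int_0^mF=\Theta$. Then $\nu$ is the probability measure $F\,dx/\Theta$ on $[0,m]$. Put $g=G(m)$. If $g\ge a_k$, we are done, since $G\ge g$ on $[0,m]$.

Otherwise, put
$$H=\frac{\max\{G-g,0\}}{1-g},\qquad h=\int H,\qquad b_i=\int F_iH.$$
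Then $0\le H\le1$, and $H$ vanishes on $[m,1]$. Moreover,
$$G\ \le\ g+(1-g)H\ =\ H+g(1-H),$$
with equality on $[0,m]$. Integrating the two forms against $F_i\le1$, we obtain
$$a_i\le g+(1-g)b_i\qquad\text{and}\qquad a_i\le b_i+g(1-h).\tag{2}$$
Since $g<a_k\le a_i$, the second inequality gives $h\ge b_i>0$ and $b_i\ge a_ih$. Hence (1) gives $\int FH\ge b_k\prod_{i\ne k}a_i\ge b_k\Theta$. By the first inequality of (2),
$$\int G\,d\nu=g+\frac{1-g}{\Theta}\int FH\ \ge\ g+(1-g)b_k\ \ge\ a_k.\qquad\square$$

**Theorem 1.** *Every network $\Gamma$ has independent routes $P_1,\dots,P_{\beta(\Gamma)}$ such that $\mathit{val}(\Gamma)\ge\prod_j\mathit{val}(P_j)$.*

*Proof.* We use induction on the number of inner vertices. If there is none, then every arc is a route carrying a constant, and equality holds.

Otherwise, choose an inner vertex $v$ whose incoming arcs $e_1,\dots,e_p$ all start at $\hat0$. They carry nondecreasing functions $F_1,\dots,F_p$ of $x_v$. Let $R$ be the set of paths from $v$ to $\hat1$. For $r\in R$, put
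$$G_r(x)=\mathbb E\Big[\prod_{e\in r}K_e\ \Big|\ x_v=x\Big].$$
This function is nonincreasing, and the route $e_ir$ has value $a_{ir}=\int F_iG_r$. Let $k(r)$ be an index $i$ minimizing $a_{ir}$, and put
$$\Theta=\min_{r\in R}\ \prod_{i\ne k(r)}a_{ir}.$$
Let $r^*$ attain this minimum, and let $\nu$ be the measure of Lemma 2.

We form a network $\Gamma'$ by *eliminating* $v$. Delete $v$ and $e_1,\dots,e_p$. Let every arc $f=(v,w)$ start at $\hat0$ instead, with the function $K'_f(y)=\int K_f(x,y)\,d\nu(x)$. This function is nondecreasing with values in $[0,1]$. Also $\beta'=\beta(\Gamma')$ equals $\beta(\Gamma)-(p-1)$.

Fix all variables other than $x_v$. By Lemma 2(1) and Lemma 1,
$$\int F(x)\prod_{f=(v,w)}K_f(x,x_w)\,dx\ \ge\ \Theta\int\prod_fK_f(x,x_w)\,d\nu(x)\ \ge\ \Theta\prod_fK'_f(x_w).$$
The last step remains valid when the mass of $\nu$ is less than $1$, because the product has at least one factor. Hence
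$$\mathit{val}(\Gamma)\ \ge\ \Theta\cdot\mathit{val}(\Gamma').\tag{3}$$

We lift every route of $\Gamma'$ to a route of $\Gamma$. A route arising from $r\in R$ lifts to $e_{k(r)}r$, and every other route lifts to itself. Lifting does not increase the value, since $\int G_r\,d\nu\ge a_{k(r)r}$ by Lemma 2(2). Let $P_1,\dots,P_{\beta'}$ be the lifts of the routes given by the induction hypothesis. Then
$$\mathit{val}(\Gamma)\ \ge\ \Theta\prod_{j=1}^{\beta'}\mathit{val}(P_j).\tag{4}$$

Let $\pi$ be the linear map deleting the coordinates $e_1,\dots,e_p$. It sends each lift to the route from which it came, so the lifts are independent. Let $U$ be the span of the lifts and of the routes $Q_i=e_ir^*$ $(1\le i\le p)$. Then $\dim\pi(U)\ge\beta'$, and $U\cap\ker\pi$ contains the $p-1$ independent vectors $Q_i-Q_1$ $(i\ge2)$. Thus $\dim U\ge\beta'+p-1$.

We can therefore add $p-1$ of the routes $Q_i$ to the lifts and keep them independent. The product of the added values is at most $\Theta$, because $\Theta$ is the product of the $p-1$ largest values $\mathit{val}(Q_i)$. Together with (4), this proves the statement. $\square$

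Applying Theorem 1 to $\Gamma(D,W)$, we obtain the main result.

**Theorem 2.** *For every parallel-free episode $D$ and every host $W$ for $D$, there are maximal serial episodes $S_1,\dots,S_{\beta(D)}$ in $D$, independent as routes, such that*
$$\mathit{dens}(D,W)\ \ge\ \prod_{i=1}^{\beta(D)}\mathit{dens}(S_i,W)\ \ge\ \tau(D,W)^{\beta(D)}.$$

Parallel-freeness of $D$ cannot be dropped. Without it, $D$ can be absent from a host containing all of its serial episodes [9].

*Example 2.* An elliptic episode $s\mapsto[S_1,\dots,S_n]\mapsto t$ has $\beta=n$, so its density is at least $\prod_i\mathit{dens}(sS_it,W)$. Now take $k$ four-vertex diamonds, and identify the sink of each with the source of the next. The resulting episode has $2^k$ maximal serial episodes, but $\beta=k+1$.

**Corollary 1.** *Let $(X_v)$ be independent real random variables indexed by a finite poset $D$. Then there are distinct maximal chains $S_1,\dots,S_{\beta(D)}$ such that*
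$$\Pr[X_u<X_v\text{ for all }u<v]\ \ge\ \prod_i\Pr[X\text{ is strictly increasing on }S_i].$$

*Proof.* Write $X_v=q_v(x_v)$ with the quantile function $q_v$. Apply Theorem 1, where a cover arc $(u,v)$ carries the indicator of $q_u(x)<q_v(y)$. $\square$

## 4 Algorithm to Certify Dense Episodes

The number $\Theta$ in the proof of Theorem 1 is a minimum over possibly exponentially many paths. In this section, we show that it need not be computed when a threshold $\sigma\in(0,1]$ is given. Let $p(v)$ be the number of predecessors of $v$, except that $p(v)=1$ for minimal $v$. Then
$$\beta(D)=\sum_v(p(v)-1)+\#\{\text{maximal vertices}\}.$$

```
procedure DenseEpi(D, W, σ)
/* D: parallel-free episode, W: event sequence */
/* n[a] > 0: the number of events of type a in W */
foreach vertex v of D do c[v] ← 0;
foreach time t of W, in increasing order, do begin
    old ← c;
    foreach vertex v such that (l(v), t) ∈ W do begin
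        f ← the product of old[u] over all predecessors u of v;
        /* f = 1 if v is minimal */
        c[v] ← min{1, old[v] + f / (σ^(p(v)−1) · n[l(v)])};
    end
end
if c[v] ≥ σ for every maximal vertex v then accept else reject;
```

**Fig. 1.** The algorithm DenseEpi.

**Theorem 3.** *Let $D$ be parallel-free, and let the event sequence $W$ be a host for $D$. Given the numbers $n_a$, DenseEpi scans $W$ once. If $\tau(D,W)\ge\sigma$, then it accepts. If it accepts, then $\mathit{dens}(D,W)\ge\sigma^{\beta(D)}$.*

*Proof.* Eliminate the inner vertices of $\Gamma(D,W)$ in topological order as in the proof of Theorem 1, but use $\Theta=\sigma^{p(v)-1}$ at $v$. Let $\nu_v$ be the measure used at $v$. For minimal $v$, it is the Lebesgue measure. For any other $v$, the incoming functions are $F_{uv}(y)=\int K_{uv}(x,y)\,d\nu_u(x)$, where $u$ ranges over the predecessors of $v$.

On the cell of an event $(l(v),t)$, the function $F_{uv}$ equals the $\nu_u$-mass of the cells of events before time $t$. By induction on time, $c[v]$ is therefore the $\nu_v$-mass of the cells read so far. At the end, it is the total mass of $\nu_v$.

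Inequality (3) used only Lemma 2(1), so it holds for the present choice of $\Theta$. After all eliminations, there remains one arc with the constant $c[v]$ for each maximal $v$. Hence
$$\mathit{dens}(D,W)\ge\prod_v\sigma^{p(v)-1}\prod_{v\text{ maximal}}c[v].$$
This is at least $\sigma^{\beta(D)}$ if the algorithm accepts.

Now suppose that $\tau(D,W)\ge\sigma$. We claim that $\int G_r\,d\nu_v\ge\sigma$ for every vertex $v$ of $D$ and every path $r$ from $v$ to $\hat1$. For minimal $v$, the integral is the density of a maximal serial episode. For any other $v$, the claim for each predecessor $u$ gives
$$\int F_{uv}G_r=\int G_{(u,v)r}\,d\nu_u\ge\sigma,$$
so Lemma 2(2) proves the claim for $v$. For maximal $v$ we have $G_r=1$, and thus $c[v]\ge\sigma$. $\square$

## 5 Optimality of the Exponent

**Definition 3.** Let $\rho(D)$ be the infimum of all $c>0$ such that $\mathit{dens}(D,W)\ge\tau(D,W)^c$ for every host $W$. We define $\rho_{\rm seq}(D)$ in the same way, allowing only event sequences as hosts.

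By Theorem 2, $\rho_{\rm seq}(D)\le\rho(D)\le\beta(D)$. We call an episode *bipartite* if every vertex is minimal or maximal. In the constructions below, $M\ge2$ is an integer tending to infinity.

**Theorem 4.** *Let $D$ be an injective episode without isolated vertices. Suppose that either (a) no cover arc goes from a fork to a join, or (b) $D$ is bipartite. Then $\rho_{\rm seq}(D)=\rho(D)=\beta(D)$.*

*Proof.* Consider the case (a). Number the vertices $1,\dots,n$ in a topological order. For non-minimal $v$, let the *parent* $\mathit{par}(v)$ be its predecessor with the largest number. Let $Y$ be the set of vertices that are not parents.

All maximal vertices belong to $Y$. If a cover arc $(u,v)$ has $u\ne\mathit{par}(v)$, then $v$ is a join. By (a), $v$ is then the only successor of $u$, and so $u\in Y$. Thus the non-maximal members of $Y$ correspond bijectively to the cover arcs not of the form $(\mathit{par}(v),v)$. It follows that $|Y|=\beta(D)$.

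Construct an event sequence $W$ with the following events of type $l(v)$.

- Every $v$ has a *main* event at time $v$.
- A non-minimal $v$ also has *early* events at distinct times in the open interval $(\mathit{par}(v)-1,\mathit{par}(v))$. There are $M-1$ of them if $v\in Y$, and one otherwise.
- A minimal $v\in Y$ also has $M-1$ events after time $n$.

Consider an embedding. A minimal vertex outside $Y$ has only its main event. If $\mathit{par}(v)$ is sent to its main event, then so is $v$. Since parents lie outside $Y$, every non-minimal vertex is sent to its main event. A minimal vertex in $Y$ has a successor, so it is also sent to its main event. Hence $\mathit{dens}(D,W)\le M^{-\beta(D)}$.

Let $v_1\cdots v_k$ be a maximal serial episode. Let $j$ be the largest index such that $v_i=\mathit{par}(v_{i+1})$ for all $i<j$. Send $v_1,\dots,v_j$ to their main events, and the remaining vertices to arbitrary early events. This is an embedding, because the numbers of the vertices satisfy
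$$v_j\le\mathit{par}(v_{j+1})-1\quad(\text{if } j<k),\qquad \mathit{par}(v_i)\le v_i-1\le\mathit{par}(v_{i+1})-1\quad(j<i<k).$$
Among $v_1,\dots,v_j$, only $v_j$ can belong to $Y$. Hence $\tau(D,W)\ge2^{-n}/M$. Letting $M\to\infty$, we obtain $\rho_{\rm seq}(D)\ge\beta(D)$.

Consider the case (b). Here $\beta(D)$ is the number of arcs. Let the label of each minimal vertex occur at the times $1,\dots,M-1,M+1$. Let the label of each maximal vertex occur at the times $M,M+2,\dots,2M$.

An arc $(u,v)$ is violated iff $u$ is sent to its last event and $v$ to its first. This has probability $M^{-2}$, and two given arcs are both violated with probability at most $M^{-3}$. Hence
$$\tau(D,W)=1-M^{-2},\qquad \mathit{dens}(D,W)=1-\beta(D)M^{-2}+O(M^{-3}),$$
and again $\rho_{\rm seq}(D)\ge\beta(D)$. $\square$

With distinct labels, both episodes in Example 2 satisfy (a). In particular, an episode of width $2$ can have an arbitrarily large exponent.

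**Corollary 2.** *For $n\ge4$, the maximum of $\rho(D)$, and also of $\rho_{\rm seq}(D)$, over parallel-free episodes with $n$ vertices is $\lfloor n^2/4\rfloor$.*

*Proof.* The cover arcs form a triangle-free graph. If $i$ vertices are isolated, then Mantel's theorem gives $\beta(D)\le\lfloor(n-i)^2/4\rfloor+i\le\lfloor n^2/4\rfloor$. By Theorem 4, a balanced complete bipartite injective episode attains this value. $\square$

For general episodes, $\rho(D)$ can be much smaller than $\beta(D)$. We describe it by two parameters.

**Definition 4.** Let $\kappa(D)$ be the largest number of cover arcs leaving a downward closed set of vertices. A cover arc $(u,v)$ is *plain* if $u$ is not a fork and $v$ is not a join. The plain arcs partition the vertices into paths, possibly with one vertex, which we call *blocks*. Let $\mathit{blk}(D)$ be the number of blocks.

For the upper bound, we cut every variable into two. Given numbers $m_v\in[0,1]$, put
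$$x_v^-=m_v\xi_v,\qquad x_v^+=m_v+(1-m_v)\eta_v,$$
where all $\xi_v,\eta_v$ are independent and uniform on $[0,1]$. We call a network *discrete* if, as in $\Gamma(D,W)$, its functions depend on each variable only through one of finitely many equal cells containing it.

**Lemma 3.** *Let $\Gamma$ be a discrete network.*

1. *For all numbers $m_v$, it holds that $\mathit{val}(\Gamma)\ge\mathbb E\prod_{e=(u,v)}K_e(x_u^+,x_v^-)$.*
2. *If every route has value greater than $\sigma>0$, then the $m_v$ can be chosen so that $\mathbb E K_e(x_u^+,x_v^-)\ge\sigma$ for every arc $e=(u,v)$.*

*Proof.* (1) Let $F$ be nondecreasing and $G$ nonincreasing, both with values in $[0,1]$. Put $A=\mathbb EF(x_v^-)\le F(m_v)$ and $B=\mathbb EG(x_v^+)\le G(m_v)$. Splitting the integral at $m_v$, we obtain
$$\int FG\ \ge\ m_vA\,G(m_v)+(1-m_v)F(m_v)B\ \ge\ AB.$$
Apply this at one vertex after another with all other variables fixed. Here $F$ is the product over the incoming arcs and $G$ is the product over the outgoing arcs.

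(2) Write $p_e(m_u,m_v)=\mathbb EK_e(x_u^+,x_v^-)$. This function is continuous by dominated convergence, since $x_u^+$ and $x_v^-$ almost surely avoid the cell boundaries in $(0,1)$.

Put $m_{\hat0}=0$, and visit the other vertices in topological order. Let $m_v$ be the least number in $[0,1]$ such that $p_e(m_u,m_v)\ge\sigma$ for all arcs $e=(u,v)$. If $m_v>0$, then equality holds for one of these arcs by continuity.

Suppose that no such number exists at some vertex $v$. Put $m_v=1$, so that some arc into $v$ has $p_e<\sigma$. Going backward, we find a path $v_0\cdots v_k$ with $m_{v_0}=0$, $m_{v_k}=1$ and $p_e\le\sigma$ on every arc.

Let $J$ be the least $j$ with $x_{v_j}<m_{v_j}$. Almost surely, $J$ exists and $J\ge1$. Conditioned on $J=j$, the pair $(x_{v_{j-1}},x_{v_j})$ is distributed as $(x_{v_{j-1}}^+,x_{v_j}^-)$. So the conditional expectation of the product along the path is at most $\sigma$. Hence every route containing this path has value at most $\sigma$, a contradiction. $\square$

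**Theorem 5.** *Every injective episode $D$ without isolated vertices satisfies*
$$\max\Big\{\kappa(D),\ \frac{\mathit{blk}(D)}6\Big\}\ \le\ \rho(D)\ \le\ \max\{7\kappa(D),\ 8\,\mathit{blk}(D)\}.$$

*Proof.* We first show the upper bound. Fix a host $W$ with $\tau=\tau(D,W)>0$.

*The case $\tau\ge5/6$.* Let $\delta_e\le1/6$ be the probability that the cover arc $e$ is violated. Take $m_v=1/2$ for all $v$. Then $K_e(x_u^+,x_v^-)=0$ with probability at most $4\delta_e$. All of these functions are nonincreasing in the $\eta$'s and nondecreasing in the $\xi$'s. By Lemmas 3(1) and 1,
$$\mathit{dens}(D,W)\ge\prod_e(1-4\delta_e)\ge\prod_e(1-\delta_e)^7.$$
Here $1-4\delta\ge(1-\delta)^7$ holds on $[0,1/6]$, because it holds at both ends and the right side is convex.

For nondecreasing $F$ and nonincreasing $G$ with values in $[0,1]$, Lemma 1 applied to $F$ and $1-G$ gives $\int FG\le\int F\int G$. Using this at each vertex of a maximal serial episode $S$, we obtain
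$$\prod_{e\in S}(1-\delta_e)\ge\mathit{dens}(S,W)\ge\tau.$$

Order the cover arcs by $(u,v)\prec(u',v')$ iff $v\le u'$. All arcs of an antichain leave the downward closed set generated by their tails, so an antichain has at most $\kappa(D)$ arcs. By Dilworth's theorem [4], $\kappa(D)$ maximal serial episodes contain all cover arcs. Hence $\mathit{dens}(D,W)\ge\tau^{7\kappa(D)}$.

*The case $\tau<5/6$.* Every cover arc that is not plain goes from the last vertex of a block to the first vertex of another. In $\Gamma(D,W)$, replace the path of each block with at least two vertices by one arc between its ends, integrating out the variables in between. This gives a discrete network with the same value and the same values of routes.

Let $0<\sigma<\tau$, choose the $m_v$ by Lemma 3(2), and put $q=1-\sqrt{1-\sigma}$. For a cover arc $e=(u,v)$ that is not plain, $K_e$ takes only the values $0$ and $1$. We claim that $K_e(x_u^+,x_v^-)=1$ whenever $\eta_u<q$ and $\xi_v>1-q$. Otherwise, by monotonicity, it vanishes on a rectangle of $(\eta_u,\xi_v)$-values of area greater than $(1-q)^2=1-\sigma$, contrary to the choice of the $m_v$.

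The product in Lemma 3(1) is therefore at least the product, over all blocks with first vertex $u$ and last vertex $v$, of
$$\mathbf 1[\xi_u>1-q]\cdot K_{uv}(x_u^+,x_v^-)\cdot\mathbf 1[\eta_v<q].$$
The middle factor is omitted if $u=v$. All of these factors are independent, so $\mathit{dens}(D,W)\ge(\sigma q^2)^{\mathit{blk}(D)}$.

Furthermore, $q=\sigma/(1+\sqrt{1-\sigma})\ge\sigma^{7/2}$. Indeed, $\sigma^{5/2}(1+\sqrt{1-\sigma})$ is at most $2(3/4)^{5/2}<1$ for $\sigma\le3/4$, and at most $\frac32(5/6)^{5/2}<1$ for $3/4\le\sigma\le5/6$. Letting $\sigma\to\tau$, we obtain $\mathit{dens}(D,W)\ge\tau^{8\,\mathit{blk}(D)}$.

Next we show the lower bounds. To specify a host, we give each vertex $v$ a chain of *positions* labeled $l(v)$. For each cover arc, we forbid a set of pairs $(i,j)$ of positions that is closed under increasing $i$ and decreasing $j$. We draw arcs for the allowed pairs and take the transitive closure.

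The result is acyclic, and it is parallel-free because $D$ is injective. For a cover arc $(u,v)$, a path from the chain of $u$ to the chain of $v$ visits no third chain. Hence the closure adds no forbidden pair.

*The bound $\kappa(D)$.* Give every vertex $M$ positions, and take a downward closed set left by $\kappa(D)$ cover arcs. Forbid the pair $(M,1)$ on these arcs, and nothing else. A maximal serial episode uses at most one of them. As in Theorem 4(b), we have $\tau=1-M^{-2}$ and $\mathit{dens}(D,W)=1-\kappa(D)M^{-2}+O(M^{-3})$. Hence $\rho(D)\ge\kappa(D)$.

*The bound $\mathit{blk}(D)/6$.* Call a set $Y$ of vertices *avoidable* if every non-minimal $v$ has a predecessor $\mathit{par}(v)\notin Y$. We claim that $\rho(D)\ge|Y|$ for such a set.

Give $M$ positions to each vertex in $Y$, one to each minimal vertex outside $Y$, and two to each remaining vertex. Call a vertex *late* if it takes its last position. On $(\mathit{par}(v),v)$, forbid that $\mathit{par}(v)$ is late and $v$ is not. On the cover arcs leaving a minimal $u\in Y$, forbid that $u$ takes any position but its first.

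In an embedding, the minimal vertices in $Y$ take their first positions and all other vertices are late. Hence $\mathit{dens}(D,W)\le M^{-|Y|}$.

For a maximal serial episode $v_1\cdots v_k$, define $j$ as in the proof of Theorem 4. If $v_1\in Y$, then $j=1$, and we give $v_1$ its first position. Otherwise, we make $v_1,\dots,v_j$ late. In both cases, we give the remaining vertices arbitrary positions that are not last. No forbidden pair occurs. Among $v_1,\dots,v_j$, only $v_j$ can belong to $Y$, so $\tau\ge2^{-|D|}/M$. This proves the claim.

To find a large avoidable set, we follow an idea used by Daligault and Thomassé [3] for spanning trees with many leaves. Let $Q$ be the set of vertices that are not the only predecessor of any vertex. The number of vertices outside $Q$ is at most the number of vertices with exactly one predecessor. So $|Q|$ is at least the number of joins.

For each join, choose two of its predecessors, and connect them by an edge if both lie in $Q$. This graph on $Q$ has at most $|Q|$ edges. By Turán's theorem, it has an independent set of size at least $|Q|/3$. Such a set is avoidable, so $|Q|\le3\rho(D)$.

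In particular, there are at most $3\rho(D)$ joins. Reversing all arcs of episodes and hosts does not change $\rho$, so there are also at most $3\rho(D)$ forks.

Finally, let $u$ be the last vertex of a block. If $u\notin Q$, then $u$ is the only predecessor of some $v$. Since $(u,v)$ is not plain, $u$ is a fork. Hence $\mathit{blk}(D)\le|Q|+3\rho(D)\le6\rho(D)$. $\square$

*Example 3.* Let $D$ consist of $k\ge2$ layers of $w\ge2$ vertices with distinct labels, where every vertex precedes the whole next layer. It has $w^k$ maximal serial episodes, and $\beta(D)=(k-1)w^2-(k-2)w$. Since $\kappa(D)=w^2$ and $\mathit{blk}(D)=kw$, the exponent $\rho(D)$ has the order of $w^2+kw$.

## 6 Conclusion

In this paper, we have shown that the density of a parallel-free episode is at least the product of the densities of $\beta(D)$ independent serial episodes, and we have designed the algorithm DenseEpi to certify the resulting bound. For injective episodes without isolated vertices, we have determined the optimal exponent exactly in two classes, and up to a constant factor in general.

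The lower bound of Theorem 5 uses arbitrary parallel-free hosts, as does the definition of constructibility in [8]. It remains open to determine the order of $\rho_{\rm seq}(D)$ for every injective episode. It also remains open how far repeated labels can reduce the exponent.
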